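# Stability Implies Transferability in the Cut Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two kinds of robustness are asked of graph neural networks (GNNs). Stability concerns graphs of one size, compared by the best permutation of their nodes. Transferability concerns graphs of all sizes, whose nodes may be split before they are matched. We determine when the first implies the second. For the cut norm, we prove that the two distances differ by at most a universal factor, for all real edge weights and signals. This proves a conjecture of Lovász up to the value of the constant. Earlier size-independent bounds lost a power 1/67 and required bounded weights. It follows that every model that is stable on graphs of one size extends to a transferable model on graphs of all sizes, with a universal loss. We also find the loss for the norms between the cut norm ($p=\infty$) and the operator norm ($p=2$). On $N$ nodes it has exact order $N^{1/p}$ for $p>2$, and order $\sqrt N$, up to a factor $\sqrt{\log N}$, for $p=2$.

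## I. Introduction

A convolutional filter is defined by its taps, and the same taps can be used on domains of different shapes and sizes. It is therefore natural to ask how the output depends on the domain. For Euclidean signals, Mallat answered with the stability of scattering transforms to deformations [1]. Gama, Bruna and Ribeiro carried this analysis to GNNs [2]. They compare two graphs by the operator norm of the difference of their shift operators, minimized over permutations, and bound the change in the output by this distance. A permutation requires equal numbers of nodes, and they close by naming graphs of different sizes as a direction for research.

The theory of graph limits offers a way to compare such graphs [3], [4]. Each node is replaced by identical copies until the sizes agree, and the copies are then matched. With the cut norm, this gives the cut distance, which is a standard metric in the study of transferability. Two graphs of the same size now have two distances, since their nodes can be matched whole or in fractions. If the fractional distance can be much smaller, then some stable models are incompatible with every model that transfers with a comparable constant. If it cannot, stability at one size is all that a task needs in order to admit a transferable solution.

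Our main result is that, in the cut norm, splitting nodes gains at most a universal factor (Thm. 1). Every stable model therefore extends to all sizes with a universal loss (Thm. 3). In the operator norm of [2] the answer is the opposite, and the loss is $N^{1/2+o(1)}$. We also obtain the exact order of the loss for a family of norms joining these two (Thm. 2).

Transferability has been proved for specific architectures, including graphon neural networks [5], spectral GNNs [6] and message passing networks [7]. The work in [8] identifies it with continuity on a limit space, for models that are already defined consistently across sizes. Coarser metrics adapted to message passing are developed in [9], [10]. Here we assume no architecture, and the model is given at one size only.

The comparison of the two cut distances goes back to the start of graph limit theory. Write $\hat\delta_\square$ for the version with permutations and $\delta_\square$ for the fractional one. Borgs, Chayes, Lovász, Sós and Vesztergombi proved that $\hat\delta_\square\le32\,\delta_\square^{1/67}$ for weights in $[-1,1]$ [3]. Lovász gives a bound with additive error $O(1/\sqrt{\log N})$ for bounded weights, and conjectures that $\hat\delta_\square\le2\delta_\square$ for simple graphs [4, Ch. 9]. Pikhurko proved the analogue for the edit distance, with factor 3 [11]. To our knowledge, no constant factor was known for the cut distance.

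The proof draws on several existing ideas. Grothendieck's inequality was applied to the cut norm by Alon and Naor [12]. Rounding a fractional matching while controlling its cuts is the thin matching problem of [13], and effective resistances were used for the related thin tree problem in [14]. We use sparsification by effective resistances [15], through the refinement [16] of the Marcus–Spielman–Srivastava theorem [17]. We also use a known identity for spanning forests with two components [18]–[20]. The new steps are a decomposition that removes small cuts at constant total cost, and a bound on effective resistances that makes integer rounding possible.

Sec. II defines the two distances and compares them, first in the cut norm and then in operator norms. Sec. III derives the consequences for stable models and for GNNs. Sec. IV discusses the mechanism and the scope of the results, and Sec. V concludes. All proofs are in the appendices.

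## II. Rounding Properties of Graph Distances

A graph signal on $N$ nodes is a pair $G=(\mathbf S,\mathbf x)$, where the shift operator $\mathbf S\in\mathbb R^{N\times N}$ is symmetric and $\mathbf x\in\mathbb R^N$. We denote the set of these pairs by $\mathcal G_N$. Since sizes vary, vectors carry the averaged norms $|\mathbf s|_p=(\frac1N\sum_i|s_i|^p)^{1/p}$, with $|\mathbf s|_\infty=\max_i|s_i|$. For $2\le p\le\infty$, a perturbation $\mathbf E$ is measured by

$$\|\mathbf E\|_{(p)}=\max\Big\{\tfrac1N\,\mathbf s^{\mathsf T}\mathbf E\,\mathbf t:\ |\mathbf s|_p\le1,\ |\mathbf t|_p\le1\Big\}.\tag{1}$$

For $p=2$ this is the operator norm. For $p=\infty$ it is the largest mean response to a bounded signal, and we call it the cut norm.

### A. Permutations and Blow-ups

We start with graphs of equal size. The exponent $p$ is implicit in the notation.

**Definition 1 (Distance modulo permutation).** For $G,\hat G\in\mathcal G_N$, let

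$$d_{\mathcal P}(G,\hat G)=\min_{\mathbf P}\ \|\mathbf S-\mathbf P\hat{\mathbf S}\mathbf P^{\mathsf T}\|_{(p)}+|\mathbf x-\mathbf P\hat{\mathbf x}|_1,$$

where $\mathbf P$ ranges over the permutation matrices.

For $p=2$ and zero signals, this is the distance between shift operators in [2]. To change the size, define the $k$-fold blow-up

$$G^{(k)}=\big(\mathbf S\otimes\tfrac1k\mathbf 1\mathbf 1^{\mathsf T},\ \mathbf x\otimes\mathbf 1\big)\in\mathcal G_{kN}.$$

**Definition 2 (Distance modulo blow-up).** For $G\in\mathcal G_N$ and $\hat G\in\mathcal G_n$, let

$$d_{\mathcal B}(G,\hat G)=\inf\big\{d_{\mathcal P}(G^{(k)},\hat G^{(l)}):\ kN=ln\big\}.$$

**Proposition 1.** The function $d_{\mathcal B}$ is a pseudometric on $\bigcup_N\mathcal G_N$. It satisfies $d_{\mathcal B}(G,G^{(k)})=0$, and $d_{\mathcal B}\le d_{\mathcal P}$ on each $\mathcal G_N$.

*Proof.* See Appendix A. ∎

Our object of study is the reverse inequality. Let $\kappa_p(N)$ be the least number such that $d_{\mathcal P}\le\kappa_p(N)\,d_{\mathcal B}$ on $\mathcal G_N$.

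### B. Effect of Blow-ups on the Cut Norm

In the cut norm, this number is bounded.

**Theorem 1.** Let $p=\infty$ and $C_0=5\cdot10^5$. For every $N$ and all $G,\hat G\in\mathcal G_N$,

$$d_{\mathcal B}(G,\hat G)\le d_{\mathcal P}(G,\hat G)\le C_0\,d_{\mathcal B}(G,\hat G).$$

*Proof.* See Appendices B–E. ∎

The classical distances $\hat\delta_\square$ and $\delta_\square$ arise by taking zero signals, setting $\mathbf S=\mathbf A/N$ for a weight matrix $\mathbf A$, and replacing (1) by the maximum of $\frac1N|\mathbf s^{\mathsf T}\mathbf E\mathbf t|$ over indicator vectors. This lowers the norm by a factor of at most 4, which gives the following.

**Corollary 1.** Any two graphs with the same number of nodes and arbitrary real edge weights satisfy

$$\hat\delta_\square\le2\cdot10^6\,\delta_\square .$$

The bound is homogeneous in the weights. It therefore applies unchanged to sparse graphs normalized by their average degree, at every level of sparsity. The power-law and additive bounds of [3], [4] deteriorate under this normalization.

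### C. Effect of Blow-ups on Operator Norms

For every finite $p$, splitting nodes gains a power of $N$.

**Theorem 2.** For $2<p<\infty$ there is $c_p>0$ such that, for all $N\ge2$,

$$c_p\,N^{1/p}\le\kappa_p(N)\le C_0\,N^{1/p}.$$

For the operator norm there is $c_2>0$ such that, for all $N\ge2$,

$$c_2\sqrt{N/\log N}\le\kappa_2(N)\le C_0\sqrt N .$$

The lower bounds hold with zero signals.

*Proof.* See Appendix E for the upper bounds and Appendix F for the lower bounds. ∎

Thus the cut norm is the only member of the family (1) for which the two distances are equivalent uniformly in $N$.

## III. Transferability Properties of Stable Models

We now read Thms. 1 and 2 as statements about models. We first treat arbitrary scalar outputs, and then the node outputs of GNNs.

### A. Extension of Stable Models to All Sizes

**Definition 3 (Stability and transferability).** A model $\Psi:\mathcal G_N\to\mathbb R$ is *$K$-stable* if it is $K$-Lipschitz for $d_{\mathcal P}$. A model $\Psi:\bigcup_n\mathcal G_n\to\mathbb R$ is *$K$-transferable* if it is $K$-Lipschitz for $d_{\mathcal B}$.

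Equivalently, a stable model is permutation invariant and Lipschitz in the shift operator and the signal.

**Theorem 3.** Every $K$-stable model on $\mathcal G_N$ is the restriction of a $\kappa_p(N)K$-transferable model, and no smaller factor has this property. In particular:

1. In the cut norm, every $K$-stable model has a $C_0K$-transferable extension.
2. In the operator norm, there is a $1$-stable model whose extensions all have transferability constant of order at least $\sqrt{N/\log N}$.

*Proof.* See Appendix G. ∎

### B. Stability of GNNs to Changes in the Number of Nodes

Following [2], a GNN with $L$ layers computes the features

$$\mathbf x_\ell^f=\sigma\Big(\sum_g\sum_k h^{fg}_{\ell k}\,\mathbf S^k\mathbf x^g_{\ell-1}\Big),\qquad\mathbf x_0^1=\mathbf x,\qquad\Phi(G)=\mathbf x_L^1 .\tag{2}$$

We assume that $\sigma$ is $1$-Lipschitz with $\sigma(0)=0$, and that for all $\ell$ and $f$,

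$$\sum_{g,k}|h^{fg}_{\ell k}|\le1,\qquad\sum_{g,k}k\,|h^{fg}_{\ell k}|\le B .\tag{3}$$

Call $G$ *normalized* if $|\mathbf x|_\infty\le1$ and the absolute row sums of $\mathbf S$ are at most 1.

**Theorem 4.** Let $p=\infty$. Let $G\in\mathcal G_N$ and $\hat G\in\mathcal G_n$ be normalized, with $n$ dividing $N$. There is a map $\pi$ from the nodes of $G$ to those of $\hat G$, with fibers of equal size, such that every GNN satisfying (2)–(3) obeys

$$\frac1N\sum_{i=1}^N\big|\Phi(G)_i-\Phi(\hat G)_{\pi(i)}\big|\le C_0\max\{1,LB\}\;d_{\mathcal B}(G,\hat G).$$

*Proof.* See Appendix G. ∎

Lipschitz estimates for GNNs in the cut distance are known [7]. Thm. 4 adds that the comparison is made by an actual assignment of nodes, as in [2], and that one assignment serves all networks at once.

## IV. Discussions

A matching between blow-ups is a fractional matching between the original nodes. We view it as a flow that carries one unit out of each node of $G$ and one unit into each node of $\hat G$.

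**Thin routes.** A unit of flow can travel along many thin routes, through nodes that are otherwise matched to identical twins. A permutation drawn from the fractional matching commits to one route, which can magnify the contribution of that route. Our proof allows pairs that the fractional matching never used. It detaches weakly connected groups of nodes and sends the passing flow around them (Lemma 1). The difficulty is to repeat this step without compounding the cost.

**Electrical networks.** Grothendieck's theorem bounds the cut norm in terms of the energy of flows in an electrical network. Rounding a flow to integers changes each link by at most one, so its cost is governed by the total resistance of the network. Once all cuts are large, a sparse network with comparable energies has total resistance of the order of the initial energy (Lemmas 2 and 3). This is why no logarithm appears.

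**Concentrated signals.** For finite $p$, a test signal in (1) can have amplitude $N^{1/p}$ at one node. A single badly matched node is then visible, and Appendix F shows that such a node may be unavoidable.

**Scope.** Thm. 3 concerns the existence of an extension. It does not say that a particular architecture transfers when run with the same parameters. Likewise, its negative part concerns stable models in general, and is consistent with the transferability of the GNNs in [5]–[7].

## V. Conclusions

We compared the distance that defines stability with the distance that defines transferability. In the cut norm they are equivalent with a universal constant, so every stable model extends to all sizes. In the other norms of the family (1) they differ by a power of the size, whose exponent we determined. Two questions remain. Our constant is large, and we do not prove the value 2 conjectured by Lovász. For the operator norm, a factor $\sqrt{\log N}$ separates our upper and lower bounds.

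## Appendix A. Overlays and Flows

*Proof of Prop. 1.* Averaging a test vector over the copies of each node does not increase its norm, and leaves the bilinear form of $\mathbf E\otimes\frac1k\mathbf 1\mathbf 1^{\mathsf T}$ unchanged. Hence blow-ups preserve $\|\cdot\|_{(p)}$. They also preserve $|\cdot|_1$, so $d_{\mathcal P}(G^{(k)},\hat G^{(k)})\le d_{\mathcal P}(G,\hat G)$. Any two comparisons can therefore be moved to a common size, where the triangle inequality for $d_{\mathcal P}$ applies. The other claims follow from the definition. ∎

The following notation is used in Appendices B–F. Fix $G,\hat G\in\mathcal G_N$, with node sets $V_+$ and $V_-$, and let $V=V_+\sqcup V_-$. A *link* is a pair $e=(i,u)\in V_+\times V_-$. Define

$$\mathbf b_e=\mathbf e_i-\mathbf e_u,\qquad\boldsymbol\chi=\mathbf 1_{V_+}-\mathbf 1_{V_-},\qquad\mathbf M=\mathbf S\oplus(-\hat{\mathbf S}),\qquad\mathbf f=\mathbf x\oplus\hat{\mathbf x}.$$

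For $e=(i,u)$ and $e'=(j,v)$, we have $\mathbf b_e^{\mathsf T}\mathbf M\mathbf b_{e'}=S_{ij}-\hat S_{uv}$ and $\mathbf f^{\mathsf T}\mathbf b_e=x_i-\hat x_u$.

Let $Y$ be a system of nonnegative weights on links. Write $Y(W,W')$ for the weight between disjoint sets, $Y(\partial W)=Y(W,V\setminus W)$, and $\chi(W)=\sum_{v\in W}\chi_v$. Put

$$\mathbf z_Y(\mathbf t)=\sum_eY_et_e\mathbf b_e,\qquad Z(Y)=\{\mathbf z_Y(\mathbf t):|t_e|\le1\text{ for all }e\}.$$

The support function of the compact convex set $Z(Y)$ is

$$\max_{\mathbf z\in Z(Y)}\mathbf g^{\mathsf T}\mathbf z=\sum_eY_e|\mathbf g^{\mathsf T}\mathbf b_e|=\int_{\mathbb R}Y(\partial\{\mathbf g>\tau\})\,d\tau .\tag{4}$$

Since $\chi(V)=0$, we also have $\mathbf g^{\mathsf T}\boldsymbol\chi=\int\chi(\{\mathbf g>\tau\})\,d\tau$. Comparing support functions gives

$$Y(\partial W)\le C\,X(\partial W)\ \text{ for all }W\quad\Longrightarrow\quad Z(Y)\subseteq C\,Z(X),\tag{5}$$

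$$|\chi(W)|\le Y(\partial W)\ \text{ for all }W\quad\Longleftrightarrow\quad\boldsymbol\chi\in Z(Y).\tag{6}$$

An *overlay* is a doubly stochastic system of weights $X$. It satisfies $\mathbf z_X(\mathbf 1)=\boldsymbol\chi$, so $|\chi(W)|\le X(\partial W)$ for all $W$. Let $\mathc{B}_X$ be the unit ball of $L^p$ for the probability weights $X_e/N$, and define

$$\Delta(X)=\max_{\mathbf s,\mathbf t\in\mathcal B_X}\tfrac1N\,\mathbf z_X(\mathbf s)^{\mathsf T}\mathbf M\,\mathbf z_X(\mathbf t),\qquad\Sigma(X)=\tfrac1N\sum_eX_e|\mathbf f^{\mathsf T}\mathbf b_e| .$$

A permutation between $G^{(k)}$ and $\hat G^{(k)}$ defines an overlay, where $kX_{iu}$ is the number of copies of $i$ matched to copies of $u$. Every overlay with rational entries arises in this way. The difference of the two shift operators is constant on the blocks indexed by pairs of links, with entries $\mathbf b_e^{\mathsf T}\mathbf M\mathbf b_{e'}/k$. Averaging test vectors over these blocks shows that its norm is $\Delta(X)$. Therefore

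$$d_{\mathcal B}(G,\hat G)=\inf_{X\text{ rational}}\big[\Delta(X)+\Sigma(X)\big],\qquad d_{\mathcal P}(G,\hat G)=\min_{\mathbf P}\big[\Delta(\mathbf P)+\Sigma(\mathbf P)\big].\tag{7}$$

## Appendix B. Removal of Small Cuts

**Lemma 1.** For every overlay $X$ there are a partition of $V$ and weights $Y$, supported on links inside the parts, such that:

- (a) $Y(\partial W)\le40\,X(\partial W)$ for all $W\subseteq V$;
- (b) $Y(\partial W)\ge1$ for every nonempty proper subset $W$ of a part;
- (c) $|\chi(W)|\le Y(\partial W)$ for all $W\subseteq V$.

*Proof.* We use induction on $N$, the case $N=0$ being empty. Since $\chi(W)$ is an integer, $X(\partial W)<1$ implies $\chi(W)=0$.

Choose an inclusion-minimal nonempty set $U$ with $X(\partial U)<3/5$. One exists because $V$ qualifies. As $\chi(U)=0$, the two weights $X(V_+\cap U,V_-\setminus U)$ and $X(V_-\cap U,V_+\setminus U)$ have a common value $\alpha<3/10$. For $W\subseteq U$, put

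$$\gamma(W)=X(W,U\setminus W),\qquad\nu(W)=X(W,V\setminus U).$$

The function $\nu$ is additive, and $\nu(U)<3/5$. Minimality gives

$$X(\partial W)=\gamma(W)+\nu(W)\ge3/5\qquad(\emptyset\ne W\subsetneq U).\tag{8}$$

Adding (8) for $W$ and $U\setminus W$ shows that $\gamma(W)>3/10>\alpha$ for every such $W$.

*Step 1: light sets form a chain.* Call a nonempty proper subset $W$ of $U$ *light* if $\gamma(W)<2/5$. Its complement in $U$ is then also light. By (8), a light set has $\nu(W)>1/5$, so no three light sets are pairwise disjoint.

Two light sets $W,W'$ cannot divide $U$ into four nonempty cells. Otherwise, summing (8) over the cells would give

$$12/5\le2\gamma(W)+2\gamma(W')+\nu(U)<11/5 .$$

Suppose that light sets exist. Take a minimal one, $W_1$, and a vertex $v\in W_1$. Let $W$ be a light set containing $v$. We cannot have $W\subsetneq W_1$. Nor can we have $W\cup W_1=U$, since $U\setminus W$ would be a light proper subset of $W_1$. As one of the four cells is empty, $W\supseteq W_1$.

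If two light sets $W,W'$ containing $v$ were not nested, their union would be $U$. Then $W_1$, $U\setminus W$ and $U\setminus W'$ would be pairwise disjoint light sets, which is impossible. Thus the light sets containing $v$ form a chain $W_1\subsetneq\dots\subsetneq W_k$.

Put $W_0=\emptyset$ and $W_{k+1}=U$, with $k=0$ if there are no light sets. Call the sets $W_j\setminus W_{j-1}$ *pieces*. Every light set is a union of pieces.

*Step 2: the pieces are well connected.* Every piece $Q$ has $X(\partial Q)<1$. This is clear if $k=0$. The first and last pieces are light and have light complements, so $\gamma(Q)<2/5$ and $\nu(Q)<2/5$. Any other piece is the complement in $U$ of two disjoint light sets, so $\gamma(Q)<4/5$ and $\nu(Q)<1/5$.

It follows that $\chi(Q)=0$. For $\emptyset\ne W\subsetneq Q$, inequality (8) gives

$$2X(W,Q\setminus W)=X(\partial W)+X(\partial(Q\setminus W))-X(\partial Q)>1/5 .$$

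One of $W$ and $Q\setminus W$ sends weight less than $1/2$ outside $Q$, and $\chi(W)=-\chi(Q\setminus W)$. Hence

$$|\chi(W)|\le X(W,Q\setminus W)+1/2\le6X(W,Q\setminus W).$$

Make each piece a part. Set $Y=10X$ on links inside a piece, and $Y=0$ on all other links meeting $U$. Then (b) and (c) hold for subsets of pieces.

*Step 3: the remaining overlay.* For $w\notin U$, put $\beta_w=X(\{w\},U)$. These numbers sum to $\alpha$ on each of $V_+\setminus U$ and $V_-\setminus U$. Therefore

$$X'_{iu}=X_{iu}+\beta_i\beta_u/\alpha$$

is an overlay on $V\setminus U$, where the last term is omitted if $\alpha=0$. The added weights total $\alpha$. Apply the induction hypothesis to $X'$ to obtain the remaining parts and weights. Property (b) holds, and (c) follows by summing over the parts.

To check (a), fix $W\subseteq V$. Let $y$ be the $Y$-weight of the links inside $U$ cut by $W$, and let $x'$ be the $X'$-weight cut by $W$. It suffices to prove

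$$x'+y/40\le X(\partial W).\tag{9}$$

Suppose first that $W$ does not split $U$. Passing to the complement, we may assume $W\cap U=\emptyset$. Then $y=0$, and the added weight cut by $W$ is at most $\sum_{w\in W}\beta_w=X(W,U)$. This gives (9).

Suppose now that $W$ splits $U$, and write $\gamma=\gamma(W\cap U)$. Then $x'\le X(\partial W)-\gamma+\alpha$. If $W\cap U$ is light, then $y=0$ and $\alpha\le\gamma$. If it is not light, then $\alpha\le3\gamma/4$ and $y\le10\gamma$. In both cases (9) follows. ∎

## Appendix C. Effective Resistances of Well-Connected Networks

For conductances $c_e>0$, let $\mathbf L=\sum_ec_e\mathbf b_e\mathbf b_e^{\mathsf T}$ be the Laplacian, and let $R_e=\mathbf b_e^{\mathsf T}\mathbf L^+\mathbf b_e$ be the effective resistance of $e$.

**Lemma 2.** Let weights $Y_e>0$ on a network give every nontrivial cut weight at least 1. For any conductances $c_e>0$ on the same links, put $\mathcal E=\sum_eY_e^2/c_e$. Then

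$$\sum_ec_eR_e^2\le16\,\mathcal E,\qquad\max_eR_e\le4\,\mathcal E .$$

*Proof.* The weight of a forest is the product of its conductances. For a nonempty vertex set $T$, let $D(T)$ be the determinant of $\mathbf L$ with the rows and columns in $T$ deleted. By the matrix-tree theorem [21], $D(T)$ is the total weight of the spanning forests in which each tree contains exactly one vertex of $T$.

Fix a vertex $o$, so that $D(\{o\})$ is the total weight of the spanning trees. Define a measure $\mu$ on spanning forests with two trees by dividing their weights by $D(\{o\})$. Denote its total mass by $|\mu|$. By Cramer's rule,

$$R_{uv}=D(\{u,v\})/D(\{o\})=\mu(\text{the forest separates }u\text{ and }v).\tag{10}$$

We next derive the known identity for $|\mu|$ [18]–[20]. Let $(g_{uv})$ be the inverse of $\mathbf L$ with row and column $o$ deleted, extended by zero at $o$. Call the tree that does not contain $o$ the *free tree*.

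The measure of the event that $v$ lies in the free tree is $g_{vv}$. For $u,v\ne o$, deleting the link $uv$ from the free tree is a bijection onto the forests counted by $D(\{o,u,v\})$. By Jacobi's identity for complementary minors, the event that $uv$ is a link of the free tree thus has measure $c_{uv}(g_{uu}g_{vv}-g_{uv}^2)$. This formula also holds if $u$ or $v$ equals $o$. A tree has one more vertex than it has links, so

$$|\mu|=\sum_vg_{vv}-\sum_{uv}c_{uv}(g_{uu}g_{vv}-g_{uv}^2).$$

For $v\ne o$ we have $\sum_uc_{uv}(g_{vv}-g_{uv})=1$. Multiplying by $g_{vv}$ and summing over $v$ gives

$$\sum_vg_{vv}=\sum_{uv}c_{uv}\big[g_{uu}(g_{uu}-g_{uv})+g_{vv}(g_{vv}-g_{uv})\big].$$

Substituting this and using $R_{uv}=g_{uu}+g_{vv}-2g_{uv}$, we obtain

$$|\mu|=\sum_{uv}c_{uv}\Big[\tfrac14R_{uv}^2+\tfrac34(g_{uu}-g_{vv})^2\Big]\ \ge\ \tfrac14\sum_ec_eR_e^2 .\tag{11}$$

Each forest defines a cut of $Y$-weight at least 1. By (10), Cauchy–Schwarz and (11),

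$$|\mu|\le\sum_eY_eR_e\le\Big(\mathcal E\sum_ec_eR_e^2\Big)^{1/2}\le2\sqrt{\mathcal E|\mu|}.$$

Thus $|\mu|\le4\mathcal E$. The two claims now follow from (11) and (10). ∎

## Appendix D. Rounding to a Permutation

We use the following theorem of Kyng, Luh and Song.

**Theorem A ([16]).** Let $\xi_e$ be finitely many independent real random variables with finite supports, and let $\mathbf u_e$ be vectors. There are values $\tilde c_e$ in the supports of the $\xi_e$ such that, in operator norm,

$$\Big\|\sum_e(\tilde c_e-\mathbb E\xi_e)\mathbf u_e\mathbf u_e^{\mathsf T}\Big\|\le4\,\Big\|\sum_e\operatorname{Var}(\xi_e)(\mathbf u_e\mathbf u_e^{\mathsf T})^2\Big\|^{1/2}.$$

We also use Thomson's principle. For $\mathbf z$ in the range of $\mathbf L$,

$$\mathbf z^{\mathsf T}\mathbf L^+\mathbf z=\min\Big\{\sum_eF_e^2/c_e:\ \sum_eF_e\mathbf b_e=\mathbf z\Big\}.\tag{12}$$

**Lemma 3.** Let $Y$ be as in Lemma 1, and let $a_e>0$ on its support. There is a permutation matrix $\mathbf P$ such that every $\mathbf z\in Z(\mathbf P)$ can be written as $\mathbf z_Y(\mathbf t)$ with

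$$\sum_ea_et_e^2\le1540^2\sum_ea_e .$$

*Proof.* On the support of $Y$, set $c_e=Y_e^2/a_e$, and let $\mathcal E=\sum_ea_e$ and $\Gamma=16\mathcal E$. Applying Lemma 2 in each part and summing gives $\sum_ec_eR_e^2\le\Gamma$ and $R_e\le\Gamma$. By Lemma 1(c) and (6), we have $\boldsymbol\chi\in Z(Y)$. Hence (12) gives $\boldsymbol\chi^{\mathsf T}\mathbf L^+\boldsymbol\chi\le\mathcal E$.

*Step 1: sparsification.* Put

$$\mathbf u_e=\big((\mathbf L^+)^{1/2}\mathbf b_e,\ R_e/\sqrt\Gamma\big).$$

Its squared Euclidean norm is $R_e+R_e^2/\Gamma\le2R_e$. The positive semidefinite matrix $\sum_ec_e\mathbf u_e\mathbf u_e^{\mathsf T}$ has two diagonal blocks of norm at most 1, so its norm is at most 2.

Let $\delta=2^{-8}$. If $c_e\ge\delta/R_e$, set $\xi_e=c_e$. Otherwise, let $\xi_e$ equal $\delta/R_e$ with probability $c_eR_e/\delta$, and zero with the remaining probability. Then $\mathbb E\xi_e=c_e$ and $\operatorname{Var}(\xi_e)\le c_e\delta/R_e$. The right side in Theorem A is therefore at most $4\sqrt{4\delta}=1/2$.

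Let $\tilde{\mathbf L}$ be the Laplacian of the resulting conductances $\tilde c_e$, and let $H$ be their support. The two diagonal blocks give

$$\tfrac12\mathbf L\preceq\tilde{\mathbf L}\preceq\tfrac32\mathbf L,\qquad\sum_e\tilde c_eR_e^2\le\tfrac32\Gamma .\tag{13}$$

In particular, $\mathbf L$ and $\tilde{\mathbf L}$ have the same range. On $H$ we have $\tilde c_eR_e\ge\delta$, so

$$\sum_{e\in H}1/\tilde c_e\le\delta^{-2}\sum_e\tilde c_eR_e^2\le\tfrac32\,2^{20}\,\mathcal E .\tag{14}$$

*Step 2: an integer flow.* By (12) and (13), there is a flow $F^*$ on $H$ with $\sum_eF^*_e\mathbf b_e=\boldsymbol\chi$ and $\sum_e(F_e^*)^2/\tilde c_e\le2\mathcal E$. The vector $\boldsymbol\chi$ is integral. The integrality theorem for network flows thus gives an integer flow $F$ on $H$ with $\sum_eF_e\mathbf b_e=\boldsymbol\chi$ and $\lfloor F^*_e\rfloor\le F_e\le\lceil F^*_e\rceil$. By (14),

$$\Big(\sum_{e\in H}F_e^2/\tilde c_e\Big)^{1/2}\le\Big(\sqrt2+1024\sqrt{3/2}\Big)\sqrt{\mathcal E}.\tag{15}$$

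*Step 3: the permutation.* Replace each link $e$ by $|F_e|$ arcs in the direction of the flow. Outdegree minus indegree equals $1$ on $V_+$ and $-1$ on $V_-$. Hence there are $N$ arc-disjoint directed paths, one starting at each vertex of $V_+$ and one ending at each vertex of $V_-$. Their endpoints define $\mathbf P$.

For a matched pair $(i,u)$, the vector $\mathbf b_{(i,u)}$ is the signed sum of the vectors $\mathbf b_e$ along its path. Every $\mathbf z\in Z(\mathbf P)$ therefore equals $\sum_{e\in H}F'_e\mathbf b_e$ with $|F'_e|\le|F_e|$. By (12), (13) and (15),

$$(\mathbf z^{\mathsf T}\mathbf L^+\mathbf z)^{1/2}\le\big(\tfrac32\,\mathbf z^{\mathsf T}\tilde{\mathbf L}^+\mathbf z\big)^{1/2}\le(\sqrt3+1536)\sqrt{\mathcal E}.$$

Write the minimizing flow for $\mathbf z$ in (12) as $Y_et_e$. Its energy is $\sum_ea_et_e^2$, which proves the claim. ∎

## Appendix E. Upper Bounds

We use Grothendieck's theorem in the following form, with the Grothendieck constant bounded by 2.

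**Theorem B ([22, Thms. 2.12 and 3.5]).** Let $1\le q\le2$, and let $T$ be a linear map from $\ell_\infty^m$ to an $L^q$ space. There is a probability vector $\boldsymbol\lambda$ such that $\|T\mathbf t\|_q\le2\|T\|\,(\sum_e\lambda_et_e^2)^{1/2}$ for all $\mathbf t$.

*Proof of Thm. 1 and of the upper bounds in Thm. 2.* Fix $p\in[2,\infty]$, let $1/p+1/q=1$, and let $X$ be an overlay. By (7), it suffices to find a permutation with

$$\Delta(\mathbf P)\le C_0N^{1/p}\Delta(X),\qquad\Sigma(\mathbf P)\le C_0\Sigma(X).$$

Define a seminorm on $\mathbb R^V$ by

$$\|\mathbf z\|_X=\max_{\mathbf s\in\mathcal B_X}\tfrac1N\,\mathbf z_X(\mathbf s)^{\mathsf T}\mathbf M\mathbf z=\Big(\tfrac1N\sum_eX_e|\mathbf b_e^{\mathsf T}\mathbf M\mathbf z|^q\Big)^{1/q}.$$

It is at most $\Delta(X)$ on $Z(X)$. Take $Y$ from Lemma 1. By (5), the seminorm is at most $40\Delta(X)$ on $Z(Y)$. Theorem B gives a probability vector $\boldsymbol\lambda$ on the support of $Y$ such that, for all $\mathbf t$,

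$$\|\mathbf z_Y(\mathbf t)\|_X\le80\,\Delta(X)\Big(\sum_e\lambda_et_e^2\Big)^{1/2}.$$

Let $\boldsymbol\rho$ be the probability vector on the support of $Y$ proportional to $Y_e|\mathbf f^{\mathsf T}\mathbf b_e|$, chosen arbitrarily if all these numbers vanish. By (4), Lemma 1(a) and Cauchy–Schwarz,

$$\tfrac1N\,\mathbf f^{\mathsf T}\mathbf z_Y(\mathbf t)\le40\,\Sigma(X)\Big(\sum_e\rho_et_e^2\Big)^{1/2}.$$

Apply Lemma 3 with $\mathbf a$ equal to the sum of $\boldsymbol\lambda$, $\boldsymbol\rho$ and the uniform probability vector. Since $1540\sqrt3<2700$, the resulting permutation satisfies

$$\|\mathbf z\|_X\le216000\,\Delta(X),\qquad\tfrac1N\,\mathbf f^{\mathsf T}\mathbf z\le108000\,\Sigma(X)\qquad\text{for all }\mathbf z\in Z(\mathbf P).\tag{16}$$

By (4), the second inequality gives the required bound on $\Sigma(\mathbf P)$.

To bound $\Delta(\mathbf P)$ we use a three-term identity, analogous to the three-term estimate in [11]. Let $|\mathbf s|_p\le1$ and $|\mathbf t|_p\le1$, and put

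$$\mathbf z=(\mathbf s,-\mathbf P^{\mathsf T}\mathbf s),\quad\mathbf z'=(\mathbf t,-\mathbf P^{\mathsf T}\mathbf t),\quad\mathbf w=(\mathbf s,-X^{\mathsf T}\mathbf s),\quad\mathbf w'=(X\mathbf P^{\mathsf T}\mathbf t,-\mathbf P^{\mathsf T}\mathbf t).$$

The entries of $\mathbf s$ and $\mathbf t$ are at most $N^{1/p}$ in absolute value, so $\mathbf z,\mathbf z'\in N^{1/p}Z(\mathbf P)$. The vectors $\mathbf w$ and $\mathbf w'$ are the images under $\mathbf z_X$ of the functions $(i,u)\mapsto s_i$ and $(i,u)\mapsto(\mathbf P^{\mathsf T}\mathbf t)_u$. Both functions lie in $\mathcal B_X$.

The vector $\mathbf z-\mathbf w$ is supported on $V_-$, and $\mathbf z'-\mathbf w'$ is supported on $V_+$. Since $\mathbf M$ is block diagonal, $(\mathbf z-\mathbf w)^{\mathsf T}\mathbf M(\mathbf z'-\mathbf w')=0$. Using the symmetry of $\mathbf M$ and then (16),

$$\begin{aligned}\tfrac1N\,\mathbf s^{\mathsf T}(\mathbf S-\mathbf P\hat{\mathbf S}\mathbf P^{\mathsf T})\mathbf t&=\tfrac1N\,\mathbf z^{\mathsf T}\mathbf M\mathbf z'\\&=\tfrac1N\big(\mathbf w^{\mathsf T}\mathbf M\mathbf z'+\mathbf z^{\mathsf T}\mathbf M\mathbf w'-\mathbf w^{\mathsf T}\mathbf M\mathbf w'\big)\\&\le\|\mathbf z'\|_X+\|\mathbf z\|_X+\Delta(X)\\&\le(432000\,N^{1/p}+1)\,\Delta(X).\end{aligned}$$

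This is at most $C_0N^{1/p}\Delta(X)$. ∎

## Appendix F. Lower Bounds

*Proof of the lower bounds in Thm. 2.* Let $2\le p<\infty$ and $1/p+1/q=1$. In this proof, test vectors carry unnormalized $\ell_p$ norms, and the factor $1/N$ in (1) is dropped. This multiplies $\Delta(X)$ by a factor that does not depend on $X$, so it does not affect the ratio of the two distances. All signals are zero.

*Step 1: the graphs.* Take two complete binary trees of depth $k$, with roots $r$ and $r'$, and identify their leaves. The resulting graph has maximum degree at most 3 and fewer than $m=2^{k+2}$ vertices. An edge has *level* $j$ if it joins depths $j-1$ and $j$ in either tree. There are $2^{j+1}$ edges of level $j$.

Assign distinct rows $\mathbf h_v$ of an $m\times m$ Hadamard matrix to the vertices, and place vertex $v$ at $\mathbf a_v=m^{-1/q}\mathbf h_v$. Divide each edge of level $j$ into $n_j$ equal straight steps, where

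$$n_j=\big\lceil2^{(k-j)p/2}\,\theta_j^{-(p-1)}\big\rceil,\qquad\theta_j=\begin{cases}1&p=2,\\ \min\{j,k+1-j\}^{-2}&p>2.\end{cases}$$

Note that $n_k=1$. Let $\Omega$ be the set of vertices and subdivision points, and let $\mathbf a_\omega$ be the position of $\omega\in\Omega$.

Both graphs have *anchor* nodes $1,\dots,m$, with diagonal entries $1,\dots,m$. The other nodes of $G$ are $\Omega\setminus\{r'\}$, and those of $\hat G$ are $\Omega\setminus\{r\}$. The weights between a node $\omega$ and the anchors are the coordinates of $\mathbf a_\omega$. All other entries vanish.

The number of nodes is at most $m+\sum_j2^{j+1}n_j$. For $p=2$ this is $O(k2^k)$. For $p>2$ it is $O_p(2^{kp/2})$, because $\sum_j2^{-j(p/2-1)}j^{2(p-1)}$ converges. Any larger size is reached by adding isolated anchors with diagonal entries $m+1,m+2,\dots$

*Step 2: every permutation costs at least $1/2$.* If some anchor is not matched to its counterpart, a diagonal entry of the difference has absolute value at least 1. Assume therefore that all anchors are matched to their counterparts.

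Let $U$ consist of the points of the first tree other than its leaves. The graph $G$ has one more node in $U$ than $\hat G$ has. Hence some $\omega\in U$ is matched to some $\omega'\notin U$.

Since $n_k=1$, the position $\mathbf a_\omega$ is a convex combination of the positions of at most two vertices in $U$. One of them, $v$, has coefficient at least $1/2$. The position $\mathbf a_{\omega'}$ involves only vertices outside $U$. By orthogonality, the unit vector $\mathbf y=m^{-1/p}\mathbf h_v$ satisfies $\mathbf y^{\mathsf T}(\mathbf a_\omega-\mathbf a_{\omega'})\ge1/2$. Testing with the indicator of $\omega$ and with $\mathbf y$ proves the claim.

*Step 3: a cheap overlay.* Send a unit flow from $r$ to $r'$, with flow $2^{-j}$ on each edge of level $j$. For a step from $\omega$ to $\omega'$, let $X_{\omega\omega'}$ be its flow. For $\omega\ne r,r'$, let $X_{\omega\omega}$ be one minus the flow through $\omega$. Match each anchor to its counterpart. This is a rational overlay.

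The only nonzero terms in $\Delta(X)$ pair a step with an anchor. By Hölder's inequality,

$$\Delta(X)\le2\max_{\|\mathbf y\|_{\ell_p}\le1}\Big(\sum_{\omega,\omega'}X_{\omega\omega'}\,|\mathbf y^{\mathsf T}(\mathbf a_\omega-\mathbf a_{\omega'})|^q\Big)^{1/q}.\tag{17}$$

Fix $\mathbf y$ and put $\eta_v=\mathbf y^{\mathsf T}\mathbf a_v$. Orthogonality gives

$$\sum_v\eta_v^2\le m^{1-2/q}\|\mathbf y\|_{\ell_2}^2\le m^{1-2/q}\,m^{1-2/p}=1 .$$

Let $\varepsilon_j$ be the sum of $(\eta_v-\eta_{v'})^2$ over the edges of level $j$. The degree bound gives $\sum_j\varepsilon_j\le6$. Since $(p-1)(q-1)=1$ and $p(q-1)=q$, we have $n_j^{1-q}\le2^{-(k-j)q/2}\theta_j$. By Hölder's inequality on each level, the sum in (17) is at most

$$\sum_j2^{-j}n_j^{1-q}\,(2^{j+1})^{1-q/2}\,\varepsilon_j^{q/2}\ \le\ 2\cdot2^{-kq/2}\sum_j\theta_j\varepsilon_j^{q/2}\ \le\ 48\cdot2^{-kq/2}.$$

The last step uses $\sum_j\varepsilon_j\le6$ when $p=2$. When $p>2$, it uses $\varepsilon_j^{q/2}\le6$ and $\sum_j\theta_j\le4$.

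Thus $\Delta(X)\le96\cdot2^{-k/2}$, and $d_{\mathcal P}\ge2^{k/2}d_{\mathcal B}/192$ with $d_{\mathcal P}>0$. Take the largest $k$ for which the construction fits in $N$ nodes. Then $2^{k/2}$ is at least a constant times $N^{1/p}$ if $p>2$, and at least a constant times $\sqrt{N/\log N}$ if $p=2$. The finitely many remaining sizes are covered by $\kappa_p(N)\ge1$. ∎

## Appendix G. Transferability of Stable Models

*Proof of Thm. 3.* A $K$-stable model is $K'$-Lipschitz for $d_{\mathcal B}$ on $\mathcal G_N$, where $K'=\kappa_p(N)K$. McShane's formula [23],

$$\tilde\Psi(\hat G)=\inf_{G\in\mathcal G_N}\big[\Psi(G)+K'd_{\mathcal B}(G,\hat G)\big],$$

gives a $K'$-transferable extension.

Conversely, let $\kappa<\kappa_p(N)$, and choose $G,\hat G$ with $d_{\mathcal P}(G,\hat G)>\kappa\,d_{\mathcal B}(G,\hat G)$. The model $d_{\mathcal P}(\cdot,\hat G)$ is $1$-stable and has no $\kappa$-transferable extension. The two special cases follow from Thms. 1 and 2. ∎

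*Proof of Thm. 4.* The network (2) commutes with permutations and blow-ups, and both preserve normalization. Replace $\hat G$ by $\hat G^{(N/n)}$, which leaves $d_{\mathcal B}$ unchanged, and relabel it by the permutation from Thm. 1. This defines $\pi$ and gives

$$\|\mathbf S-\hat{\mathbf S}\|_{(\infty)}+|\mathbf x-\hat{\mathbf x}|_1\le C_0\,d_{\mathcal B}(G,\hat G).$$

Both shift operators are contractions for $|\cdot|_\infty$ and, by symmetry, for $|\cdot|_1$. By (3), all features are bounded by 1. For $|\mathbf y|_\infty\le1$, the identity

$$\mathbf S^k\mathbf y-\hat{\mathbf S}^k\hat{\mathbf y}=\sum_{j=0}^{k-1}\hat{\mathbf S}^j(\mathbf S-\hat{\mathbf S})\mathbf S^{k-1-j}\mathbf y+\hat{\mathbf S}^k(\mathbf y-\hat{\mathbf y})$$

gives $|\mathbf S^k\mathbf y-\hat{\mathbf S}^k\hat{\mathbf y}|_1\le k\|\mathbf S-\hat{\mathbf S}\|_{(\infty)}+|\mathbf y-\hat{\mathbf y}|_1$. By (3), each layer therefore increases $\max_f|\mathbf x_\ell^f-\hat{\mathbf x}_\ell^f|_1$ by at most $B\|\mathbf S-\hat{\mathbf S}\|_{(\infty)}$. Summing over the $L$ layers proves the claim. ∎
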